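# On the Cost of Minimizing the Largest Eigenvalue of a Symmetric Matrix Along a Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Line searches for the largest eigenvalue of a symmetric matrix are known to converge quadratically, but only in a neighborhood of the solution that depends on the data. We ask whether this dependence can be removed. Given real symmetric matrices $A$ and $B$ of order $n$, with $B$ indefinite, we give a deterministic algorithm that minimizes the largest eigenvalue of $A+sB$, reducing the initial error by a factor $\epsilon$, at a total cost equal to that of $O(\log\log(1/\epsilon))$ eigenvalue problems of order $n$. The constant is absolute, and nothing is assumed about multiplicities, gaps, or the starting point. Arithmetic is exact, and an ordinary or generalized eigenvalue problem of order $k\le n$ is charged $k^\omega$, for any fixed $\omega\in[2,3]$. In contrast, the tangent rule of Fan and Nekooie and the midpoint rule can need $\Omega(\log(1/\epsilon))$ steps even when $n=2$. For infinitely many $n$, our dependence on $\epsilon$ is optimal among methods with rational constants that solve equations of degree at most $n$ and use $\epsilon$ only to stop.

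## 0. NOTATION

| Symbol | Meaning |
|---|---|
| $\xi_1(A)$ | Largest eigenvalue of the symmetric matrix $A$ |
| $A>0$ | $A$ is positive definite (similarly $A\ge0$) |
| $\lVert v\rVert$ | Euclidean norm of $v$ |
| $R(r)$ | The rectangle $[-r_1,r_1]\times[-r_2,r_2]$, for a pair $r=(r_1,r_2)$ |
| $\log$ | Logarithm to base 2 |

Pairs are multiplied, divided, raised to powers, and compared componentwise. The second coordinate of a point in the plane is its *height*. Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbol $\theta_0$ denotes a sufficiently small absolute rational constant, on which the constants in error estimates do not depend.

## 1. INTRODUCTION

Descent methods for minimizing the largest eigenvalue over an affine family of symmetric matrices rely on a line search. This paper is about the line search itself. Given real symmetric $n\times n$ matrices $A$ and $B$, we seek

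$$\pi_*=\min_{s\in\mathbb R}\pi(s),\qquad \pi(s)=\xi_1(A+sB).\tag{1.1}$$

We assume that $B$ is indefinite, since otherwise $\pi$ is monotone.

The problem also arises on its own. It is the optimization form of the two-dimensional eigenvalue problem [12]. It covers every semidefinite program in two variables with a bounded feasible set and a known strictly feasible point. Indeed, such a program amounts to minimizing $y$ subject to $I+xB_1+yB_2\ge0$, and division by $-y$ shows that its value is $-1/\min_s\xi_1(B_2-sB_1)$.

Fan and Nekooie [6, Section 3] proposed the following rule for (1.1). Find the second point at which $\pi$ takes its current value, by computing the roots of the determinant of a pencil. Then move to the point where the tangents at the two points meet. Under mild hypotheses they showed that the error is squared, for a smooth minimum as well as for a corner.

Fast local convergence has since been proved for subspace methods [8, 9, 11], for a Rayleigh quotient iteration [12], and for Newton methods that are given the multiplicity at the solution [15]. The midpoint rule of [2] is quadratic when the eigenvalue is simple; see [9]. In all these results, the constants and the region of fast convergence depend on the data. The bound valid for all data is that of bisection, $O(\log(1/\epsilon))$ steps. No method that sees only values and slopes of $\pi$ can improve it uniformly in $n$ [14], because diagonal pairs already produce every piecewise linear convex function.

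Our question is whether the quadratic convergence found in [6] can be made uniform: *can every instance of (1.1) be solved with the work of $O(\log\log(1/\epsilon))$ eigenvalue problems of order $n$?* Ye [18] obtained a doubly logarithmic bound for the trust region subproblem, where a single secular equation is available. For a general pair, elimination leads to algebraic problems with about $n^2$ solutions [7, 16]. Doubly logarithmic root finders [17] apply to these, but we know of no way to set them up with a few operations of order $n$.

To state the answer, we call each of the following a *matrix operation of order $k$* when applied to matrices of order at most $k$:

- a product, a linear solve, a QR decomposition, or a test of definiteness;
- a symmetric eigenvalue decomposition;
- listing the roots of $\det(M_0+\tau M_1)$ for symmetric $M_0,M_1$, or finding that it vanishes identically.

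Such an operation is exact and costs $k^\omega$, where $\omega\in[2,3]$ is fixed. The usual count, as in [6, Remark 2], has $\omega=3$. Scalar arithmetic, square roots, and comparisons cost one. We prove that operations of order at most $n$ and of total cost $O(n^\omega\log\log(1/\epsilon))$ always suffice.

The plan comes from the prune-and-search method of Megiddo [13] and Dyer [4], which solves linear programs in two variables by discarding a fixed fraction of the constraints in each round. When $A$ and $B$ do not commute, there is no list of constraints to discard. Instead we find a large subspace whose vectors all give the same pencil of order two. The existence of such subspaces rests on a pairing of eigenvectors known from imbedding theorems and higher-rank numerical ranges [3, 5, 10]. Enlarging a subspace by first-order eigenvector corrections, as we also do, is familiar from [8].

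In Section 2 we define the subspaces that can be discarded and construct small models of the remaining problem. In Section 3 we use a model to decide on which side of a line the solution lies. Section 4 contains the algorithm and the main result, Theorem 4.1. Section 5 gives two lower bounds. Proofs are collected in the Appendix.

## 2. INACTIVE SUBSPACES

For $p=(s,t)$ put $L(p)=tI-A-sB$. For a subspace $E\subset\mathbb R^n$ define

$$K(E)=\{p:\ v^TL(p)v\ge0\text{ for all }v\in E\}.$$

This set is convex, and it shrinks as $E$ grows. The set $K=K(\mathbb R^n)$ is the epigraph of $\pi$. Fix a minimizer $s_*$ and put $p_*=(s_*,\pi_*)$.

A *level* is a number $t>\pi_*$. Its *chord* is the interval $\{s:\pi(s)\le t\}$, and its *cap* $C(t)$ is the part of $K$ of height at most $t$. The *size* of the cap is the pair

$$r(t)=(w(t),d(t)),$$

where $w(t)$ is the length of the chord and $d(t)=t-\pi_*$. Thus $C(t)\subset p_*+R(r(t))$. We put $\Omega(t)=p_*+R(20r(t))$, and we omit the argument when $t$ is the current level.

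A *frame* for $t$ is a rectangle $Q\supset C(t)$, with sides parallel to the axes and of lengths at most $16r$, whose top side has height $t$ and has a midpoint $p_0$ satisfying

$$p_0+R(r/8)\subset K.\tag{2.1}$$

The algorithm always holds a frame, so it knows all sizes and ratios of sizes up to absolute constant factors.

**DEFINITION 2.1.** A subspace $E$ is *inactive at level $\bar t$* if $p_*+R(r(\bar t))\subset K(E)$.

An inactive subspace contains no eigenvector for $\pi_*$ at $s_*$. Its codimension is therefore a certified upper bound for the multiplicity at the solution.

**DEFINITION 2.2.** Let $\delta\ge0$ be a pair. A subspace $W$ is a *$\delta$-model for $E$* if $W+E=\mathbb R^n$ and, for every subspace $G\supset E$,

$$p+R(\delta)\subset\Omega\cap K(G\cap W)\quad\Longrightarrow\quad p\in K(G).\tag{2.2}$$

This property survives lowering the level, enlarging $E$, and increasing $\delta$. The whole space is a $0$-model for every $E$.

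For the rest of this section, suppose that $E$ is inactive at level $\bar t$, that the current level has a frame and satisfies

$$\theta:=r(t)/r(\bar t)\le\theta_0,$$

and that $W$ is a $\delta$-model for $E$. Use the inner product $\langle x,y\rangle=x^TL(p_0)y$, with norm $\|\cdot\|_L$. Let $H$ be the orthogonal complement of $E\cap W$ in $W$, so that $\mathbb R^n=E\oplus H$. Define $T:H\to E\cap W$ by

$$\langle Tv,e\rangle=e^TBv\qquad\text{for all }e\in E\cap W,$$

and put $Z_v=\operatorname{span}\{v,Tv\}$.

**THEOREM 2.1.** *The subspace $H+TH$, whose dimension is at most $2\operatorname{codim}E$, is a $(\delta+r\theta^{1/3})$-model for $E$.*

The vertical error here is governed by $\theta_2$ alone. This is needed when the graph of $\pi$ is nearly flat, so that $\theta_2$ is far smaller than $\theta_1$.

**THEOREM 2.2.** *Let $F\supsetneq E$ be a subspace. With $O(1)$ matrix operations of order $\dim W$, one can find a subspace $V\subset F\cap H$ with*

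$$\dim V\ge2^{-8}(\dim F-\dim E)$$

*such that $\Gamma=K(Z_v)$ is the same set for all nonzero $v\in V$. Moreover, $K\subset K(F)\subset\Gamma$, and*

$$p+R(\delta+r\theta^{1/3})\subset\Omega\cap\Gamma\quad\Longrightarrow\quad p\in K(E+V).\tag{2.3}$$

We call $(V,\Gamma)$ a *cut from $F$*. The boundary of $\Gamma$ is a possibly degenerate conic, and this single curve stands for all directions in $V$.

## 3. A LINE TEST

**THEOREM 3.1.** *Let the current level $t$ have a frame, and let $W$ be a $\delta$-model for some subspace, with $0<\delta\le r/100$. Given any line, $O(1)$ matrix operations of order $\dim W$ produce a level $t'\le t$, with a frame, such that one of the following holds:*

(a) *$C(t')$ lies in one of the two closed half-planes bounded by the line, and this half-plane is identified;*

(b) *$r_i(t')\le24\delta_i$ for $i=1$ or $i=2$.*

One application of Theorem 3.1, followed by the update $t\leftarrow t'$, is an *attempt*. To *test* a line is to repeat attempts until (a) is reported. Outcome (b) shrinks the cap so much that it will be rare. We use tests in two further ways.

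*Zooming.* Test the vertical line through $p_0$. By (2.1) this multiplies $w$ by at most $7/8$, and by Lemma A.1 the same holds for $d$. Hence $O(\log(1/\kappa))$ tests multiply $r$ by at most $\kappa$. We call this a *zoom by $\kappa$*.

*Bracketing.* Suppose that a nonconstant affine function satisfies $\eta\le\ell\le2^k\eta$ on the cap. Bisection on the exponent in the lines $\ell=2^i\eta$ takes $\lceil\log k\rceil$ tests. It ends with a number $\eta'\ge\eta$ such that $\eta'\le\ell\le2\eta'$ on the cap.

## 4. A GLOBAL ALGORITHM

The algorithm builds subspaces $\{0\}=E_0\subset E_1\subset\cdots$, where $E_i$ is inactive at a level $t_i$. Put

$$N_i=\operatorname{codim}E_i,\qquad\theta^{(i)}=r(t)/r(t_i).$$

During *phase $j$* we write $E=E_j$ and $\theta=\theta^{(j)}$, and we always have $\theta\le\theta_0$.

The algorithm also keeps models $\mathbb R^n=W_0\supset W_1\supset\cdots\supset W_j$. The model $W_i$ is built from $W_{i-1}$ by Theorem 2.1, applied to $E_i$. Let $\bar\theta^{(i)}$ be the value that $\theta^{(i)}$ had when $W_i$ was last built. After each attempt we use the frames to check that

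$$(\bar\theta^{(i)})^{4/3}\le(\theta^{(i)})^{5/4},\qquad i=1,\dots,j.\tag{4.1}$$

If some of these inequalities cannot be confirmed, we take the smallest such $i$ and rebuild $W_i,\dots,W_j$.

All attempts and cuts in phase $j$ use $W_j$. Each time, the pair $\delta$ is chosen from the frames so that

$$3r\theta^{1/4}\le\delta=O(r\theta^{1/4}).\tag{4.2}$$

**ALGORITHM 4.1.**

*Step 0:* Set $j=0$ and $t=t_0=\pi(0)$. Let $c_0$ be the midpoint of the chord at $t_0$. Repeat $\lceil\log(1/\theta_0)\rceil$ times: replace $t$ by the value of $\pi$ at the midpoint of its chord. If $\{s:\pi(s)<t\}$ turns out to be empty at any stage, return the last point evaluated. Otherwise form a frame by Lemma A.1. From now on, stop as soon as the vertical side of the frame is at most $\epsilon(t_0-\pi(c_0))$, and return the first coordinate of $p_0$.

*Step 1:* Take a cut $(V,\Gamma)$ from $\mathbb R^n$ and put $G=E+V$. Find a lowest point $p_1$ of

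$$\{p\in Q:\ p+R(\delta)\subset\Gamma\},$$

and let $\mu$ be its height. Put $\ell(s,u)=u-\mu$ and test the line $\ell=\delta_2$. If the cap lies below this line, repeat step 1. Otherwise bracket $\ell$, call the resulting level $\hat t$, and zoom by $\theta_0$.

*Step 2:* Put $\vartheta=r(t)/r(\hat t)$. Take a cut $(V',\Gamma')$ from $G$, and choose $v\in V'$ with $\|v\|_L=1$. Put $\ell(p)=v^TL(p)v$. Choose $\eta$ with $\eta_0\le\eta=O(\eta_0)$, where

$$\eta_0=36w^2\|Tv\|_L^2+576\vartheta_2+\delta_1|v^TBv|+\delta_2\|v\|^2.\tag{4.3}$$

Test the line $\ell=2\eta$. If $\ell\le2\eta$ on the cap, repeat step 2. Otherwise bracket $\ell$, zoom by $1/4$, and set $E_{j+1}=E+V'$ and $t_{j+1}=t$.

*Step 3:* Zoom by $\theta_0$. Increase $j$ by one, build $W_j$, and go to step 1.

Step 1 treats the cut as if its lowest point were the solution. Step 2 treats it as a straight line through the solution. They correspond to the smooth minimum and the corner in [6, Theorem 3.1]. While either guess is accurate, convergence is superlinear with absolute constants. When both fail, a fixed fraction of the remaining dimensions is proved inactive.

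**PROPOSITION 4.1.** *Suppose that $E_i$ is inactive at $t_i$ for all $i\le j$. Then, throughout phase $j$, $W_j$ is a $2r\theta^{1/4}$-model for $E_j$ of dimension at most $2N_j$. Up to the end of that phase, each index $i$ starts $O(\log\log(1/\epsilon))$ rebuildings in all.*

**PROPOSITION 4.2.** *Under the same hypothesis, phase $j$ makes $O(\log\log(1/\epsilon))$ attempts and cuts. If it is completed, then $E_{j+1}$ is inactive at $t_{j+1}$, and $N_{j+1}\le(1-2^{-16})N_j$.*

**THEOREM 4.1.** *Let $A$ and $B$ be real symmetric matrices of order $n$, with $B$ indefinite, and let $0<\epsilon\le1/4$. Algorithm 4.1 returns $s$ with*

$$\pi(s)-\pi_*\le\epsilon\,(\pi(0)-\pi_*).$$

*It uses matrix operations of order at most $n$, and its total cost is $O(n^\omega\log\log(1/\epsilon))$ with an absolute constant.*

**REMARK 1.** The bottom of the final frame is a certified lower bound for $\pi_*$. No multiplicity has to be estimated at any stage.

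**REMARK 2.** Theorem 4.1 is a complexity statement. The constants have not been optimized and are very large. We have not analyzed rounding errors or inexact eigenvalue solvers, and we report no numerical tests. The pencils passed to the root finder need not be definite.

**REMARK 3.** Cuts and inactive subspaces make sense for any fixed number of parameters. Our proof, however, uses the geometry of the plane in Theorem 2.1 and in the line test. Whether a similar bound holds for two or more parameters remains open.

## 5. TWO EXAMPLES

**EXAMPLE 1.** Let $0<\epsilon\le1/4$ and $\alpha=\sqrt{1-\epsilon^2}$, and take

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1-\alpha&0\\0&-1-\alpha\end{bmatrix}.$$

Then $\pi(s)=\sqrt{1+s^2}-\alpha s$, $\pi(0)=1$, and $\pi_*=\epsilon$.

**PROPOSITION 5.1.** *For this pair, started at $s=0$, both the iterated rule of [6] and the midpoint rule need at least $\log_3(1/(2\epsilon))$ steps to reach the accuracy in Theorem 4.1.*

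**EXAMPLE 2.** Let $k\ge4$ be such that $2k-1$ is prime, and let $n=k+2$. Let $A+sB$ be the direct sum of

$$\begin{bmatrix}s&2\\2&-s\end{bmatrix}$$

and the symmetric tridiagonal matrix of order $k$ with diagonal $(0,\dots,0,4-s)$ and off-diagonal $(1,\dots,1,\sqrt2)$.

**PROPOSITION 5.2.** *Consider a computation that starts from $0$, $1$, and the entries of this pair. Suppose that each step is an arithmetic operation, a comparison, or the extraction of a root of a nonzero polynomial of degree at most $n$ whose coefficients have been computed. Then every real number $s$ obtained in $\nu\ge1$ steps satisfies*

$$\pi(s)-\pi_*\ge\exp(-\kappa^{\nu}),$$

*where $\kappa$ depends only on $n$.*

For fixed $n$, a matrix operation of order $n$ takes a bounded number of such steps. Algorithm 4.1 is therefore a computation of this kind, with $\epsilon$ used only to decide when to stop. Within this class, the factor $\log\log(1/\epsilon)$ in Theorem 4.1 cannot be improved.

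## APPENDIX

**LEMMA A.1.** *Let $\pi_*<t'\le t$, and let $c$ be the midpoint of the chord at $t$. Then*

$$\frac{d(t')}{d(t)}\le\frac{w(t')}{w(t)}\le1,\qquad (c,t)+R(r(t)/4)\subset K,\qquad t-\pi(c)\ge\frac{d(t)}2.$$

*In particular, the product of the chord with $[2\pi(c)-t,t]$ is a frame. These statements hold for any convex function with bounded sublevel sets in place of $\pi$.*

*Proof.* The cap $C(t)$ contains the triangle with apex $p_*$ whose base is the chord at height $t$. Its section at height $t'$ has length $w(t)d(t')/d(t)$. At a point of the chord at distance at least $\lambda w(t)$ from both ends, the triangle reaches at least $\lambda d(t)$ below $t$. Take $\lambda=1/4$ and $\lambda=1/2$. ∎

Thus $\theta_2\le\theta_1$, and similarly $\vartheta_2\le\vartheta_1$.

**LEMMA A.2.** *In the setting of Section 2, let $e\in E$ and $p,p'\in\Omega$. Then*

$$e^TL(p)e=(1+O(\theta_1))\,e^TL(p')e,\qquad d\|e\|^2\le2\theta_2\,e^TL(p')e.$$

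*Proof.* The affine function $\phi(p)=e^TL(p)e$ is nonnegative on $p_*+R(r(\bar t))$. Therefore

$$w(\bar t)\,|e^TBe|+d(\bar t)\,\|e\|^2\le\phi(p_*).$$

It follows that $|\phi(p)-\phi(p_*)|\le20\theta_1\phi(p_*)$ on $\Omega$, and that $d\|e\|^2\le\theta_2\phi(p_*)$. Both claims follow. ∎

We use coordinates $(\sigma,\rho)$ defined by $p=p_0+(\sigma w,\rho d)$. In them,

$$L(p)=L(p_0)-\sigma wB+\rho d\,I,$$

and $|\sigma|,|\rho|\le21$ on $\Omega$. The next lemma is the main estimate.

**LEMMA A.3.** *In the setting of Section 2, let $v\in H$. If $p+R(r\theta^{1/3})\subset\Omega\cap K(Z_v)$, then $p\in K((E\cap W)+\mathbb Rv)$.*

*Proof.* Put $\gamma=\theta^{1/3}$, $y=wTv$, $b=d\|v\|^2$, and $\ell(p)=v^TL(p)v$. Define $z\in E\cap W$ by $\langle z,e\rangle=d\,e^Tv$ for all $e\in E\cap W$. By Lemma A.2,

$$\|z\|_L^2=d\,z^Tv\le(d\|z\|^2)^{1/2}b^{1/2}\le(2\theta_2b)^{1/2}\|z\|_L,$$

so that

$$\|z\|_L^2\le2\theta_2b.\tag{A.1}$$

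For $e\in E\cap W$ and any point $q=(\sigma',\rho')$ of $\Omega$, Lemma A.2 gives

$$(v+e)^TL(q)(v+e)=\ell(q)+2\langle e,\rho'z-\sigma'y\rangle+(1+O(\theta_1))\|e\|_L^2.\tag{A.2}$$

Let $p=(\sigma,\rho)$. Apply (A.2) at the two points $(\sigma\pm\gamma_1,\rho-\gamma_2)$ with $e=\sigma'y$. The left side is nonnegative by hypothesis. Averaging the two inequalities, we obtain

$$\ell(p)\ge\gamma_2b+(\sigma^2+\gamma_1^2)\|y\|_L^2-2\sigma(\rho-\gamma_2)\langle y,z\rangle-O(\theta_1)\|y\|_L^2.\tag{A.3}$$

On the other hand, completing the square in (A.2) shows that, for every $e\in E\cap W$,

$$\begin{aligned}(v+e)^TL(p)(v+e)&\ge\ell(p)-(1+O(\theta_1))\|\rho z-\sigma y\|_L^2\\&\ge\ell(p)-\sigma^2\|y\|_L^2+2\sigma\rho\langle y,z\rangle-O(\theta_1\|y\|_L^2+\|z\|_L^2).\end{aligned}$$

By (A.3), this is at least

$$\gamma_2b+\gamma_1^2\|y\|_L^2+2\sigma\gamma_2\langle y,z\rangle-O(\theta_1\|y\|_L^2+\|z\|_L^2).$$

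Since $\gamma_2\le\gamma_1$, we have $|2\sigma\gamma_2\langle y,z\rangle|\le\frac12\gamma_1^2\|y\|_L^2+2\sigma^2\|z\|_L^2$. Using (A.1), we arrive at the lower bound

$$\left(\theta_2^{1/3}-O(\theta_2)\right)b+\left(\tfrac12\theta_1^{2/3}-O(\theta_1)\right)\|y\|_L^2,$$

which is nonnegative for small $\theta_0$. Finally, $L(p)$ is nonnegative on $E\cap W$ by Lemma A.2. ∎

*Proof of Theorem 2.1.* Put $W'=H+TH$. Then $W'+E=\mathbb R^n$. Let $G\supset E$. We have $G\cap W=(E\cap W)\oplus(G\cap H)$, and $Z_v\subset G\cap W'$ for every $v\in G\cap H$.

Suppose that $p+R(\delta+r\theta^{1/3})\subset\Omega\cap K(G\cap W')$. Apply Lemma A.3 at each point of $p+R(\delta)$ and for each $v\in G\cap H$. This gives $p+R(\delta)\subset K(G\cap W)$. Now (2.2) gives $p\in K(G)$. ∎

*Proof of Theorem 2.2.* We first recall the pairing argument of [3, 5]. Let a quadratic form on a Euclidean space of dimension $k$ have eigenvalues $\mu_1\ge\dots\ge\mu_k$, with orthonormal eigenvectors $y_i$. Put $\mu=\mu_{\lceil k/2\rceil}$. For $i\le k/2$, choose a unit vector in $\operatorname{span}\{y_i,y_{k+1-i}\}$ at which the form equals $\mu$. If $k$ is odd, add the middle eigenvector. These vectors span a subspace of dimension $\lceil k/2\rceil$ on which the form equals $\mu\|v\|^2$.

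The space $F\cap H$ has dimension $\dim F-\dim E$. Consider on it the nine quadratic forms

$$v^TMv,\qquad v^TM\,Tv,\qquad(Tv)^TM\,Tv,\qquad M\in\{I,A,B\}.$$

One of them is $\|v\|^2$. Apply the pairing argument to the other eight in turn, and let $V$ be the final subspace. The matrix $[v\ \ Tv]^TL(p)[v\ \ Tv]$ is then the same for all $v\in V$ with $\|v\|=1$, and hence so is $K(Z_v)$.

Since $Z_v\subset F$, we have $K(F)\subset\Gamma$. Under the hypothesis of (2.3), Lemma A.3 gives $p+R(\delta)\subset K((E\cap W)+V)$. Since $(E\cap W)+V=(E+V)\cap W$, the conclusion follows from (2.2). ∎

*Proof of Theorem 3.1.* Let $h(s)\le\pi(s)$ be the largest eigenvalue of the compression of $A+sB$ to $W$. Write $C_W$ and $r_W=(w_W,d_W)$ for its caps and sizes. We use (2.2) with $G=\mathbb R^n$.

*Intersecting a line with the model.* The interior of $K(W)$ meets a line in a set of the form $\{\tau:M_0+\tau M_1>0\}$. Suppose that this set is nonempty. Simultaneous diagonalization shows that all roots of $\det(M_0+\tau M_1)$ are real, and that the set is the interval between the $\nu$th and $(\nu+1)$th smallest roots. Here $\nu$ is the number of positive eigenvalues of $M_1$, and a missing endpoint is infinite. We can therefore find the only candidate interval and check one point of it, in $O(1)$ operations. This extends the computation in [6, Proposition 3.1].

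*The model cap is bounded.* We claim that $C_W(t)\subset p_*+R(4r)$. Otherwise, by convexity, $C_W(t)$ contains a point $q$ on the boundary of this rectangle. Put $p=(q+p_0)/2$. By (2.1), $p+R(r/16)\subset\Omega\cap K(W)$, so $p\in K$. Hence $p\in C(t)$, and $q=2p-p_0\in p_*+R(3r)$. This is a contradiction.

*Safe levels have frames.* Call $u\le t$ *safe* if $r_W(u)\ge8\delta$. Let $c$ be the midpoint of the chord of $h$ at a safe level $u$. By Lemma A.1 and the claim,

$$(c,u)+R(r_W(u)/4)\subset\Omega\cap K(W).$$

Thus $(c,u)+R(r_W(u)/8)\subset K$. It follows that $u>\pi_*$ and that $r_W(u)/8\le r(u)\le r_W(u)$. The product of this chord with $[2h(c)-u,u]$ is therefore a frame for $u$.

*The attempt.* Let $u$ be the smaller of $t$ and the infimum of the heights of the points of the given line that are interior to $K(W)$. Compute $\{s:h(s)<u\}$ and, if it is nonempty, its midpoint $c$.

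Suppose that this interval has length at least $8\delta_1$ and that $u-h(c)\ge8\delta_2$. Then $u$ is safe. The line misses the interior of $C_W(u)$, which contains the point $(c,(u+h(c))/2)$. Since $C(u)\subset C_W(u)$, we obtain (a) with $t'=u$. This case always occurs when $u=t$, because $r_W(t)\ge r\ge100\delta$.

In the remaining case $u<t$, and

$$w_W(u)<8\delta_1\quad\text{or}\quad d_W(u)<16\delta_2.$$

An endpoint of the intersection with the line gives $s_1$ with $h(s_1)=u$. Put

$$u_1=\max\{u,\ \min\{h(s_1-8\delta_1),h(s_1+8\delta_1)\}\},\qquad t'=u_1+8\delta_2.$$

Then $w_W(u_1)\ge8\delta_1$, so $r_W(t')\ge8\delta$. If $u_1>u$, convexity gives $w_W(u_1)\le16\delta_1$. So in all cases $w_W(u_1)\le16\delta_1$ or $d_W(u_1)\le16\delta_2$.

If $d_W(u_1)\le16\delta_2$, then $d_W(t')\le24\delta_2$. Otherwise $d_W(t')\le\frac32d_W(u_1)$, and Lemma A.1 gives $w_W(t')\le24\delta_1$. Since $r_W(t)\ge100\delta$, we conclude that $t'<t$. Thus $t'$ is safe, and (b) holds. ∎

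**LEMMA A.4.** *Let $\bar t$ be a level reached by the algorithm, and fix $\lambda>1$. Until the algorithm stops, both components of $r(t)/r(\bar t)$ are at least $\epsilon/32$. Once they are at most $\theta_0$, each can be raised to a power $\lambda$ or higher only $O(\log\log(1/\epsilon))$ times, with a constant depending on $\lambda$.*

*Proof.* If the algorithm has not stopped, then $16d(t)>\epsilon(t_0-\pi(c_0))\ge\epsilon d(t_0)/2$. Lemma A.1 gives the first claim. The second follows because both components are nonincreasing during the run. ∎

*Proof of Proposition 4.1.* By Theorem 2.1, building $W_i$ adds the error $r(t_i)(\bar\theta^{(i)})^{4/3}$. Condition (4.1) holds whenever a model is used, so this error is at most $r(\theta^{(i)})^{1/4}$. The level $t_{i+1}$ is reached in phase $i$, so $r(t_{i+1})\le\theta_0r(t_i)$. Hence $\theta^{(i)}\le\theta_0^{\,j-i}\theta$, and the errors sum to at most $2r\theta^{1/4}$.

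If (4.1) cannot be confirmed for $i$, then some component $k$ satisfies

$$\theta^{(i)}_k=O\big((\bar\theta^{(i)}_k)^{16/15}\big),\qquad\text{and hence}\qquad\theta^{(i)}_k\le(\bar\theta^{(i)}_k)^{21/20}.$$

Rebuilding resets $\bar\theta^{(i)}$ to $\theta^{(i)}$, so Lemma A.4 bounds the number of such events. ∎

*Proof of Proposition 4.2.* By Proposition 4.1 and (4.2), Theorem 3.1 applies with the chosen $\delta$. Also, (2.3) holds with the chosen $\delta$ in place of $\delta+r\theta^{1/3}$.

An attempt with outcome (b) replaces some $\theta_i$ by $O(\theta_i^{5/4})$, which is at most $\theta_i^{6/5}$. By Lemma A.4 there are $O(\log\log(1/\epsilon))$ such attempts in the whole phase. It remains to count tests and cuts. In the analysis of one pass through a step, $r$, $\theta$, $\vartheta$, $\delta$, $Q$, and the coordinates $(\sigma,\rho)$ refer to the start of that pass.

*Step 1.* The set defining $p_1$ contains $p_0$, by (2.1). Write $\Gamma$ as the epigraph of $g$. To find $p_1$, we minimize $\max\{g(s-\delta_1),g(s+\delta_1)\}$ over an interval. Either $g$ is monotone, or the unconstrained minimizer is the midpoint of the chord of $g$ of length $2\delta_1$, which is found from a quadratic equation. So this takes $O(1)$ scalar operations. Since $Q+R(\delta)\subset\Omega$, (2.3) gives $p_1\in K(G)$.

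Suppose that the test ends at a level $t'\le\mu+\delta_2$. We claim that $r_i(t')\le8\delta_i$ for some $i$. If not, let $c$ be the midpoint of the chord at $t'$, and put

$$p=(c,\ t'-d(t')/4+\delta_2).$$

By Lemma A.1, $p\in Q$ and $p+R(\delta)\subset K\subset\Gamma$. The height of $p$ is less than $\mu$, contrary to the choice of $p_1$. Hence each repetition raises some $\theta_i$ to a power at least $6/5$, and there are $O(\log\log(1/\epsilon))$ repetitions.

In the last pass, $\delta_2\le\ell\le16d$ on the cap, and $\delta_2\ge d\epsilon/32$. Bracketing therefore takes $O(\log\log(1/\epsilon))$ tests. It ends with $\eta'\le\ell\le2\eta'$ on $C(\hat t)$, so that

$$\pi_*-\mu\ge d(\hat t).\tag{A.4}$$

*Step 2: the cut is nearly straight.* Throughout this step, $\theta\le\vartheta\le\theta_0$. Write $\ell=1+a\sigma+b\rho$, where $b=d\|v\|^2>0$. Since $\ell\ge0$ on $K$, (2.1) gives $|a|+b\le8$.

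Put $\beta=w\|Tv\|_L$. If $Tv\neq0$, put $e=Tv/\|Tv\|_L$ and $\zeta=d\,e^Tv$. Then

$$e^TL(p)v=\zeta\rho-\beta\sigma,\qquad\zeta^2\le2\theta_2b\le16\vartheta_2,$$

where the bound comes from Lemma A.2. Let $\Omega'\supset\Omega$ be the set $\Omega$ at the time when $p_1$ was found. By Lemma A.2, $\frac12\le e^TL(p)e\le2$ on $\Omega'$. Thus, for $p\in\Omega'$,

$$\ell(p)\ge2(\zeta\rho-\beta\sigma)^2\ \Longrightarrow\ p\in\Gamma'\ \Longrightarrow\ 2\ell(p)\ge(\zeta\rho-\beta\sigma)^2.\tag{A.5}$$

If $Tv=0$, then (A.5) holds with $\beta=\zeta=0$. We show that

$$\beta^2=O(\vartheta_1),\qquad\text{and}\qquad\beta^2=O(\vartheta_2)\ \text{ if }b\ge1/4.\tag{A.6}$$

The triangle with apex $p_1$ whose base is the chord at height $\hat t$ lies in $K(G)\cap\Omega'$, and hence in $\Gamma'$. By (A.4), its section at height $t$ has length at least $w(\hat t)/2$. It therefore contains a point $(\sigma,0)$ with $|\sigma|\ge1/(4\vartheta_1)$. At this point (A.5) gives $\beta^2\sigma^2\le2(1+8|\sigma|)$, which proves the first bound.

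For the second, let $(\sigma,\rho)$ be the coordinates of $p_1$. By (A.4), $\rho\le-1/\vartheta_2\le-8$. From $\ell(p_1)\ge0$ and $b\ge1/4$ we get $|\rho|/4\le1+8|\sigma|$, and so $|\sigma|\ge|\rho|/64$. Then (A.5) gives

$$\beta\le64|\zeta|+\frac{\sqrt{2(1+8|\sigma|)}}{|\sigma|}=O(\vartheta_2^{1/2}).$$

This proves (A.6). By (4.2) and (4.3), we now have

$$\eta=O\big(\beta^2+\vartheta_2+|a|\vartheta_1^{1/4}+b\vartheta_2^{1/4}\big),\qquad\text{and in particular }\eta\le1/4.\tag{A.7}$$

*Step 2: repetitions.* Suppose that the test ends at a level $t'$ with $0\le\ell\le2\eta$ on $C(t')$. Then $\ell(p_*)\le1/2$. The point $p_*$ has $|\sigma|\le1$ and $\rho=-1$, so $|a|+b\ge1/2$.

If $b\ge1/4$, then (A.6) gives $\beta^2+\vartheta_2=O(b\vartheta_2)$. Otherwise $|a|\ge1/4$, and $\beta^2+\vartheta_2=O(|a|\vartheta_1)$. In both cases (A.7) becomes

$$\eta=O\big(\max\{|a|\vartheta_1^{1/4},\ b\vartheta_2^{1/4}\}\big).$$

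The cap $C(t')$ contains a horizontal segment of length $w(t')$ and a vertical segment of length $d(t')$. Hence

$$|a|\,w(t')/w\le2\eta,\qquad b\,d(t')/d\le2\eta.$$

Using the inequality that corresponds to the larger term in the maximum, we get $r_i(t')/r_i=O(\vartheta_i^{1/4})$ for some $i$. So $\vartheta_i$ is raised to a power at least $6/5$, and there are $O(\log\log(1/\epsilon))$ repetitions.

*Step 2: the last pass.* Here $2\eta\le\ell\le9$ on the cap, and $\eta\ge\vartheta_2\ge\epsilon/32$. Bracketing takes $O(\log\log(1/\epsilon))$ tests. It ends with $\eta'\le\ell\le2\eta'$ on the cap, where $\eta'\ge2\eta$. Thus $\ell$ varies by at most $\eta'$ along the horizontal and vertical segments of that cap. After the zoom by $1/4$, we therefore have

$$\ell\ge\eta'-\eta'/4-\eta'/4\ge\eta\qquad\text{on }p_*+R(r(t_{j+1})).$$

Let $p$ lie in this rectangle, and let $q\in p+R(\delta)$. Then $q\in\Omega$, and its coordinates satisfy $|\sigma|,|\rho|\le3$. By (4.3),

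$$\ell(q)\ge36\beta^2+576\vartheta_2\ge36(\beta^2+\zeta^2)\ge2(\zeta\rho-\beta\sigma)^2.$$

By (A.5), $q\in\Gamma'$. Hence (2.3) gives $p\in K(E+V')$. This shows that $E_{j+1}$ is inactive at $t_{j+1}$.

Finally, $\dim V'\ge2^{-8}\dim V\ge2^{-16}N_j$, and the zooms take $O(1)$ tests. ∎

*Proof of Theorem 4.1.* Each midpoint step in step 0 finds a minimizer or at least halves the chord. So phase 0 starts with $\theta\le\theta_0$, at cost $O(n^\omega)$. The subspace $E_0=\{0\}$ is inactive at $t_0$. By induction, Propositions 4.1 and 4.2 apply to every phase.

The whole space is never inactive, because $p_*$ lies on the boundary of $K$. Hence $N_j\ge1$ for all $j$. Each phase is finite and the $N_j$ decrease, so the algorithm stops. At that time $\pi(s)\le t$, and $t-\pi_*$ is at most the vertical side of the frame. This is at most $\epsilon(\pi(0)-\pi_*)$.

It remains to check that work on a small model does not involve large matrices. Represent $E_i$ as the kernel of $P_i\cdots P_1$, where $P_i$ is an $N_i\times N_{i-1}$ matrix. The product is never formed on all of $\mathbb R^n$. With $W_i$ we store, in an orthonormal basis, the compressions of $A$ and $B$ and the restriction of this product. A subspace containing $E_j$, such as $G$, is stored through its image in $\mathbb R^{N_j}$. The matrix $P_{j+1}$ is chosen to have the image of $V'$ as its kernel.

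With these data, an attempt or cut in phase $j$ costs $O(N_j^\omega)$, and building $W_i$ from $W_{i-1}$ costs $O(N_{i-1}^\omega)$. Since the $N_i$ decrease geometrically, a rebuilding that starts at index $i$ also costs $O(N_{i-1}^\omega)$. Checking (4.1) costs $O(j)$ per attempt, and $j\le n$. The total cost is therefore

$$O\Big(n^2+\sum_jN_j^\omega\Big)\log\log(1/\epsilon)=O(n^\omega\log\log(1/\epsilon)).\qquad∎$$

*Proof of Proposition 5.1.* The graph of $\pi$ lies on the conic $(u+\alpha s)^2-s^2=1$. Let the current level be $t\in(\epsilon,1]$. The tangent at an end $s_i$ of the chord is

$$(t+\alpha s_i)(u+\alpha s)-s_is=1.$$

Both tangents pass through the point with $s=\alpha/t$ and $u+\alpha s=1/t$. Since $\pi(s)\ge1/(1+2s)$ for $s\ge0$, the next level is at least $t/(t+2)\ge t/3$.

The midpoint of the chord is $\alpha t/(1-\alpha^2)$. Since $\pi(s)\ge(1-\alpha)s$, the next level under the midpoint rule is at least $\alpha t/(1+\alpha)\ge t/3$. Both rules start at level $1$ and must get below $2\epsilon$. ∎

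The last proof uses standard properties of the absolute logarithmic Weil height, denoted by $\operatorname{ht}$.

**FACT A.5** [1, Chapter 1]. The height of a sum, difference, product, or quotient of algebraic numbers $x$ and $y$ is at most $\operatorname{ht}x+\operatorname{ht}y+1$. The height of a root of a nonzero polynomial is at most one plus the sum of the heights of its coefficients. A nonzero algebraic number $x$ of degree at most $D$ satisfies $|x|\ge\exp(-D\operatorname{ht}x)$.

*Proof of Proposition 5.2.* The largest eigenvalue of the first block is $\sqrt{s^2+4}$. That of the second is strictly decreasing in $s$, because its Perron vector has a nonzero last entry, and it is at least $4$ at $s=0$. So the two are equal at $s_*$, and $s_*>0$. Write

$$s_*=x-1/x,\qquad\pi_*=x+1/x,\qquad x>1.$$

The leading principal minors of order $i<k$ of the second block of $L(p_*)$ are $D_i=x^{-i}(1+x^2+\dots+x^{2i})$. Its determinant is $(2x-4)D_{k-1}-2D_{k-2}$, and this vanishes. Equivalently,

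$$x^{2k-1}-2(1+x^2+\dots+x^{2k-2})=0.$$

By Eisenstein's criterion, $x$ has degree $2k-1$. This degree is odd, and $x$ has degree at most two over $\mathbb Q(\pi_*)$. So $\pi_*$ also has degree $2k-1$, which is a prime larger than $n$.

Given $s$, the number $\pi(s)$ is obtained in a number of further steps that depends only on $n$. It therefore lies in a tower of extensions of $\mathbb Q$, each of degree at most $n$. The degree of this tower is not divisible by $2k-1$, so $\pi(s)\ne\pi_*$.

By Fact A.5, each step multiplies the degree of the tower, and one plus the largest height so far, by factors bounded in terms of $n$. Thus the product of the degree and the height of $\pi(s)-\pi_*$ is at most $\kappa^\nu$, for some $\kappa$ depending only on $n$. The last statement of Fact A.5 completes the proof. ∎
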